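# Optimal Size-Depth Tradeoffs for Exact Wasserstein Flow Networks on a Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

The squared Wasserstein distance between histograms on a regular grid of $N$ cells in $\mathbb{R}^d$ is the value of a minimum-cost flow on a fixed graph with $d$ layers of arcs and $dN^{1+1/d}$ arcs in all. This arc count drives the runtime of a recent Wasserstein estimator of Jacobs and Phillips. We ask how many arcs are needed when $k$ layers are allowed. In every dimension, the known graph is optimal up to a constant factor, one extra layer does not help, and two extra layers bring the optimum to $\Theta(N^{1+1/(d+1)})$. In the plane we settle every fixed depth: the optimum is $\Theta(N^{3/2})$ for $k=2,3$ and $\Theta(N^{1+2/(k+2)})$ for all $k\ge4$. With unrestricted depth, it lies between $N\log N$ and $N\log^{3.59}N$, up to constant factors, in every fixed dimension. The lower bounds allow arbitrary auxiliary nodes and arbitrary real arc lengths.

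## 1 Introduction

Images, voxel data and binned samples are all probability measures on a regular grid. Write $[L]=\{0,\dots,L-1\}$ and $N=L^d$. For measures $P,Q$ on $[L]^d$, the squared Wasserstein distance is

$$W_2^2(P,Q)=\min_{\pi\in\Pi(P,Q)}\sum_{a,b}\pi(a,b)\,\|a-b\|^2,$$

where $\Pi(P,Q)$ denotes the couplings. As written, this is a flow problem with $N^2$ arcs. Auricchio et al. [2] reduced the count to $dN^{1+1/d}$ by moving mass along one axis at a time through a $(d+1)$-partite graph. Jacobs and Phillips [9] use that graph in the last step of their Sample-Sketch-Solve estimator. Its size is the reason their optimal planar runtime requires Hölder smoothness $\alpha>1/2$.

In this paper we treat the graph itself as the thing to be optimized.

**Definition 1.1 (Network).** A *network of depth $k$* for a cost $c:X\times Y\to\mathbb{R}$ is a directed graph on disjoint node sets $V_0=X,V_1,\dots,V_k=Y$. Each arc goes from some $V_{t-1}$ to $V_t$ and has a real length. For all $x\in X$ and $y\in Y$, the shortest path from $x$ to $y$ must have length $c(x,y)$. Let $\mathsf S_d(L,k)$ be the least number of arcs in a network of depth $k$ for $\|a-b\|^2$ on $[L]^d\times[L]^d$.

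These are exactly the layered graphs whose uncapacitated minimum-cost flow, with supplies $P$ and demands $Q$, equals $W_2^2(P,Q)$ for all $P,Q$. One direction is path decomposition, and the other follows by taking point masses. Equivalently, a network factors the cost matrix into $k$ sparse matrices in $(\min,+)$ arithmetic.

Layering costs little. Suppose a graph with $m$ arcs has the right distances, each attained by a path of at most $k$ arcs. Take $k+1$ copies of its nodes, repeat its arcs between consecutive copies, and let paths wait at the sinks at no cost. This gives a network with $O(k(m+N))$ arcs.

**Related Work.** Sparse flow formulations for histograms were developed for $W_1$ by Ling and Okada [10] and Bassetti et al. [3], and for separable costs in [2]. Recent grid solvers for the squared cost still rely on the axis-by-axis factorization [14, 15]. We know of no published exact network for this cost smaller than that of [2], and of no published lower bound.

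Chang et al. [6] represent any $n\times n$ unit-Monge matrix by a graph with $O(n\log n)$ arcs. They need adjacent rows to differ by at most one in each entry, which fails for $(a-b)^2$. A single $(\min,+)$ product with the squared cost can be evaluated in linear time [1, 8], but those algorithms branch on their input and do not give a network.

For networks that route all shifts along disjoint paths, Pippenger and Valiant [12] and Pippenger and Yao [13] proved lower bounds of order $N\log N$ and $kN^{1+1/k}$. The latter is also the size of a depth-$k$ fast Fourier transform. Our Theorem 3.4(a) is the counterpart of these bounds. Our main point is that $N^{1+1/k}$ is the wrong answer for optimal transport as soon as $k>d$.

**Table 1.** Number of arcs in an exact network for $W_2^2$ on $N$ cells, for $d\ge2$.

| Source | Depth | in $\mathbb{R}^d$ | in $\mathbb{R}^2$ | in $\mathbb{R}^3$ |
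|---|---|---|---|---|
| Complete bipartite graph | $1$ | $N^2$ | $N^2$ | $N^2$ |
| Auricchio et al. [2] | $d$ | $O(N^{1+1/d})$ | $O(N^{3/2})$ | $O(N^{4/3})$ |
| **Theorem 5.1** | $d$ or $d+1$ | $\Theta(N^{1+1/d})$ | $\Theta(N^{3/2})$ | $\Theta(N^{4/3})$ |
| **Theorem 5.1** | $d+2$ | $\Theta(N^{1+1/(d+1)})$ | $\Theta(N^{4/3})$ | $\Theta(N^{5/4})$ |
| **Theorems 2.2, 4.4** | $k\ge d+2$ | $O(N^{1+2/(k+d)})$ | $\Theta(N^{1+2/(k+2)})$ | $O(N^{1+2/(k+3)})$ |
| **Theorem 2.3** | unrestricted | $O(N\log^{3.59}N)$ | same | same |

**Contributions.** In Section 2 we introduce a *fold*, which spends two layers to replace a long axis by a short one. It combines the index splitting of Cooley and Tukey [7] with completing the square, as in Bluestein's transform [4]. In a Fourier transform, unwanted terms cancel or vanish by periodicity. Here a parity condition makes unwanted paths too long instead.

In Section 3 we set up the lower bounds. Along a shortest path, the set of sources that can share the path grows, and the set of sinks that it can still serve shrinks. A network with few arcs can change these sets only slowly.

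Section 4 contains the main argument. A layer of a Fourier transform changes both sets at full speed. We show that in the plane at most two layers of a typical path can do so, and all other layers must divide their effort. Section 5 combines the bounds and applies them to the estimator of [9].

### 1.1 Preliminaries

Throughout, $L\ge2$. Asymptotic notation hides constants that depend on $d$, and on $k$ when the depth is fixed. A *layer* is the set of arcs from $V_{t-1}$ to $V_t$, and its *degree* is its largest out-degree. The *width* of a network is $\max_t|V_t|$. Appending zero-length arcs shows that

$$\mathsf S_d(L,k+1)\le \mathsf S_d(L,k)+N.\tag{1}$$

**Inner product form.** A network for $c$ gives one for $\lambda c(x,y)+f(x)+g(y)$ on the same graph, for any $\lambda>0$. We scale all lengths, then add $f$ to the first layer and $g$ to the last. With $\bar b=(L-1,\dots,L-1)-b$, the cost $\|a-b\|^2$ equals $2\langle a,\bar b\rangle$ plus a function of $a$ and a function of $b$. So we may work with the cost $2\langle a,b\rangle$ or $\langle a,b\rangle$. A *product network of order $L$* is a network for $2ab$ on $[L]\times[L]$.

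**Monotone sets.** A set $Z\subseteq\mathbb{R}^d\times\mathbb{R}^d$ is *monotone* if $\langle x-x',y-y'\rangle\ge0$ for all $(x,y),(x',y')\in Z$. We repeatedly use Minty's observation [11] that the *sum map* $(x,y)\mapsto x+y$ is injective on such a set. Indeed, if $x+y=x'+y'$, the inner product equals $-\|x-x'\|^2$.

## 2 Sparser Networks by Folding

In this section we prove the upper bounds, starting with a single axis.

**Lemma 2.1 (Fold).** *Let $H$ be a product network of order $s$, and let $n\ge1$. There is a product network of order $2ns$ that consists of an entry layer of degree $4n$, then $8n$ parallel copies of $H$, then an exit layer of degree $n$.*

*Proof.* Write $a=si+x$ and $b=sj+y$, with $i,j\in[2n]$ and $x,y\in[s]$. Take a copy $H_{z,\sigma}$ of $H$ for each integer $-2n\le z<2n$ and each $\sigma\in\{0,1\}$.

For every $z$, join the source $a$ to input $x$ of $H_{z,\,i\bmod 2}$ by an arc of length

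$$F(a,z)=s^2(i^2+2iz)+2sx(i+z).$$

Whenever $j\equiv\sigma+z\pmod 2$, join output $y$ of $H_{z,\sigma}$ to the sink $b$ by an arc of length

$$G(z,b)=s^2(j-z)^2+2sy(j-z).$$

A path from $a$ to $b$ through a copy with index $z$ exists exactly when $w=j-i-z$ is even. Substituting $j-z=i+w$ and $i+z=j-w$, the shortest such path has length

$$F(a,z)+2xy+G(z,b)=2ab+s^2w^2+2sw(y-x).$$

The choice $z=j-i$ is available and gives $2ab$. Any other choice has $|w|\ge2$, and then $s^2w^2\ge2s^2|w|>2s|w|\,|y-x|$. So the distance is $2ab$. ∎

**Theorem 2.2.** *Let $k\ge d$. Suppose that $k-d$ is even, or that $d\ge2$ and $k\ge d+2$. Then*

$$\mathsf S_d(L,k)=O\big(N^{1+2/(k+d)}\big).$$

*The network has integer lengths of magnitude $O(L^2)$ and can be built within the same number of arithmetic operations.*

*Proof.* We build a network for one axis, interleave $d$ copies of it, and then merge layers.

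**Phase 1: one axis.** Put $f=k-d$, $n=\lceil L^{1/(k+d)}\rceil$ and $s=n^{2d}$. Start from the complete bipartite product network of order $s$ and fold it $f$ times. The result has order $L'=(2n)^fs$, where $L\le L'=O(L)$, and width $(8n)^fs=O(L)$. It has $f$ entry layers, one *core* layer of degree $s$, and $f$ exit layers. We call the entry and exit layers *light*. Each has degree at most $4n$.

**Phase 2: all axes.** Use $d$-tuples of nodes of this network as nodes. A *step* advances one coordinate through its next layer and keeps the others fixed. Any order of the steps that respects the order on each axis gives a network for $2\langle a,b\rangle$ of width $O(N)$, since the coordinates are minimized independently. There are $d$ core steps and $2df$ light steps.

We order them so that every maximal run of light steps has length divisible by $2d$. If $f$ is even, perform all entry steps, then all core steps, then all exit steps.

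If $f$ is odd, then $f\ge3$ and $d\ge2$. Split the axes into groups $I$ and $J$ of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Each group has at least $3\lfloor d/2\rfloor\ge d$ entry steps and as many exit steps. Use this order:

1. all entry steps except $d$ postponed steps of $J$;
2. the core steps of $I$;
3. the $d$ postponed steps, and $d$ exit steps of $I$;
4. the core steps of $J$;
5. the remaining exit steps.

The light runs have lengths $d(f-1)$, $2d$ and $d(f-1)$, as required.

**Phase 3: merging.** Cut the light runs into $f$ blocks of $2d$ steps. Replace each block by one layer, with an arc for every path through the block. This preserves distances and leaves $f+d=k$ layers, each of degree at most $(4n)^{2d}$. The number of arcs is $O(Nn^{2d})=O(N^{1+2/(k+d)})$. Finally, delete the sources and sinks outside $[L]^d$. Each arc length is a sum of $O(1)$ explicit integers of magnitude $O(L^2)$. ∎

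For $k=d$ no fold is made, and we recover the graph of [2].

### 2.1 Unrestricted Depth

The entry and exit layers of a fold have product costs of their own, so they can be folded too.

**Theorem 2.3.** *For fixed $d$, we have $\min_k\mathsf S_d(L,k)=O\big(N(\log N)^{\log_2 12}\big)$, where $\log_212<3.59$.*

*Proof.* Let $M(L)$ be the least number of arcs in a product network of order $L$.

In the entry layer of Lemma 2.1, fix $x$ and $\sigma$, and write $i=2i'+\sigma$ with $i'\in[n]$. Then $F$ equals $4s^2i'z$ plus a function of $i'$ and a function of $z$. Cutting the range of $z$ into four intervals of length $n$ lets us replace this part of the layer by four product networks of order $n$. The whole layer takes $8s$ of them.

In the exit layer, fix $y$ and the parity of $j$, and put $j'=\lfloor j/2\rfloor$. Each $z$ then determines $\sigma$, and the mixed term of $G$ is $-4s^2j'z$. After reversing $z$, the same replacement applies. Hence

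$$M(2ns)\le16s\,M(n)+8n\,M(s).$$

For $r(\ell)=M(2^\ell)/2^\ell$, this reads $r(\ell_1+\ell_2+1)\le8r(\ell_1)+4r(\ell_2)$. Also $r(1)\le2$ and $r(2)\le4$. Every $\ell\ge3$ equals $\ell_1+\ell_2+1$ for some $1\le\ell_1,\ell_2\le\ell/2$, so induction gives $r(\ell)\le2\ell^{\log_212}$.

Now round $L$ up to a power of two and treat the axes in turn. This uses $dL^{d-1}M(L)$ arcs. ∎

## 3 Lower Bounds in Every Dimension

For this section and the next, fix a network of depth $k$ with $m$ arcs for the cost $\langle a,b\rangle$ on $[L]^d\times[L]^d$.

For a node $v$, let $T_v$ be the set of pairs $(a,b)$ such that some shortest path from $a$ to $b$ visits $v$. Define $T_e$ in the same way for an arc $e$. Put

$$A_v(b)=\{x:(x,b)\in T_v\},\qquad B_v(a)=\{y:(a,y)\in T_v\}.$$

We drop the arguments when the pair $(a,b)$ is clear. Along a shortest path $v_0,\dots,v_k$, we write $A_t$ and $B_t$ for the sets at $v_t$. Then $|A_0|=|B_k|=1$ and $|A_k|=|B_0|=N$.

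**Lemma 3.1.** *The following properties hold.*

- **[P1]** *$T_v$ is monotone, and so $|T_v|\le2^dN$.*
- **[P2]** *If $(a,b),(a',b')\in T_v$ and $\langle a-a',b-b'\rangle=0$, then $(a,b'),(a',b)\in T_v$.*
- **[P3]** *If $e=(u,v)$ and $(a,b)\in T_e$, then $A_u\subseteq A_v$ and $B_v\subseteq B_u$.*

*Proof.* Take shortest paths through $v$ for $(a,b)$ and $(a',b')$, and exchange their parts after $v$. The total length is unchanged, so

$$\langle a,b'\rangle+\langle a',b\rangle\le\langle a,b\rangle+\langle a',b'\rangle.$$

This is monotonicity. The sum map then embeds $T_v$ in $[2L]^d$, which proves [P1]. If equality holds, both new paths are shortest, which proves [P2].

For [P3], let $x\in A_u$. Follow a shortest path from $x$ to $b$ as far as $u$, then switch to a shortest path from $a$ to $b$ that uses $e$. The result is still shortest, so $x\in A_v$. The other inclusion is symmetric. ∎

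A *charge* assigns a number $\chi(e,a,b)\ge0$ to every arc $e$ and pair $(a,b)\in T_e$. It has *budget* $C$ if $\sum_{(a,b)\in T_e}\chi(e,a,b)\le CN$ for every arc $e$. Budgets add when charges are added.

**Lemma 3.2.** *For a charge with budget $C$, some pair has a shortest path of total charge at most $Cm/N$.*

*Proof.* Choose one shortest path for each of the $N^2$ pairs. Their charges sum to at most $mCN$. ∎

**Lemma 3.3.** *For $e=(u,v)$, the charges*

$$\chi_1=\frac{|A_v|}{|A_u|},\qquad\chi_2=\frac{|B_u|}{|B_v|},\qquad\chi_3=\mathbb{I}(|A_v|>1)\,\frac{|B_u|}{L^{d-1}}$$

*have budgets $2^d$, $2^d$ and $d2^{d+1}$, respectively.*

*Proof.* At most $|A_u(b)|$ pairs of $T_e$ have a given sink $b$. So $\chi_1$ sums to at most $\sum_b|A_v(b)|=|T_v|$, and [P1] applies. The bound for $\chi_2$ is symmetric.

For $\chi_3$, suppose that $x\in A_v(b)$ and $x_i\ne a_i$. By [P1], $\langle x-a,y-b\rangle\le0$ for all $y\in B_v(a)$. Thus $b$ is the first or last point of $B_v(a)$ on the line through $b$ parallel to axis $i$. The grid has $dL^{d-1}$ axis-parallel lines, so each $a$ has at most $2dL^{d-1}$ such sinks $b$. Hence $\chi_3$ sums to at most $2d\sum_a|B_u(a)|=2d|T_u|$. ∎

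**Theorem 3.4.** *For all $d,k\ge1$:*

*(a) $\mathsf S_d(L,k)\ge2^{-d}kN^{1+1/k}\ge2^{-d}N\ln N$.*

*(b) $\mathsf S_d(L,k)=\Omega(NL^{\rho})$, where*

$$\rho=\min_{t\in\{1,\dots,k\}}\max\Big(\frac1t,\frac d{k+1-t}\Big)\ge\frac{d+1}{k+1}.$$

*Proof.* Along any shortest path, the values of $\chi_1$ have product $N$. Their sum is therefore at least $kN^{1/k}$, and Lemma 3.2 gives (a).

For (b), Lemma 3.2 gives a shortest path on which every value of $\chi_1,\chi_2,\chi_3$ is at most some $R=O(m/N)$. Let $t$ be the first index with $|A_t|>1$. The charges $\chi_2$ and $\chi_3$ give

$$L^d=|B_0|\le R^{t-1}|B_{t-1}|\le R^tL^{d-1}.$$

The charge $\chi_1$ gives

$$L^d=|A_k|\le R^{k+1-t}|A_{t-1}|=R^{k+1-t}.$$

So $R\ge L^\rho$. The last inequality in (b) holds because the larger of two fractions is at least their mediant. ∎

## 4 A Matching Lower Bound in the Plane

In this section $d=2$. So far we have bounded $\chi_1$ and $\chi_2$ separately. We now bound their product, on arcs where the local geometry has a particular form.

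Let $(a,b)\in T_v$. Let $K_A$ and $K_B$ be the convex cones generated by $A_v-a$ and $B_v-b$. The *polar* of a cone $K$ is $K^\circ=\{g:\langle g,x\rangle\le0\text{ for all }x\in K\}$. The *angle* of a cone is the length of its intersection with the unit circle. We say that:

- $a$ is *sharp* at $v$ if $K_A^\circ$ has angle at least $\pi/2$;
- $b$ is *sharp* at $v$ if $K_B^\circ$ has angle at least $\pi/2$;
- the pair is *flat* at $v$ with *direction* $p$ if $K_A=\mathbb{R}p$ and $K_B=\mathbb{R}p^\perp$.

Here $p\in\mathbb{Z}^2$ is primitive and taken up to sign, and $p^\perp$ is its rotation by a right angle. By [P3], a pair in $T_e$ that is flat at both ends of $e$ has the same direction at both.

**Lemma 4.1.** *If $(a,b)\in T_v$ and neither $a$ nor $b$ is sharp at $v$, then the pair is flat at $v$. Moreover, each set $A_v(b)$ or $B_v(a)$ has at most four sharp points.*

*Proof.* Applying [P1] to $(x,b)$ and $(a,y)$ gives $K_A\subseteq K_B^\circ$ and $K_B\subseteq K_A^\circ$. If neither point is sharp, all four cones therefore have angle less than $\pi/2$. For a closed convex planar cone other than a line, its angle and that of its polar sum to $\pi$ or $2\pi$. So $K_A$ and $K_B$ are lines, and the inclusions make them orthogonal.

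The cone $K_A^\circ$ consists of the $g$ for which $a$ maximizes $\langle g,\cdot\rangle$ over $A_v(b)$. Almost every direction has a unique maximizer, so these angles sum to $2\pi$ as $a$ ranges over $A_v(b)$. The same holds for $B_v(a)$. ∎

The next lemma is the key step. We take the larger source set from the head of an arc and the larger sink set from its tail, and combine them into one monotone set.

**Lemma 4.2.** *Let $e=(u,v)$, and let $E_p$ be the set of pairs in $T_e$ that are flat with direction $p$ at both $u$ and $v$. Then*

$$\sum_{(a,b)\in E_p}\frac{|A_v|\,|B_u|}{|A_u|\,|B_v|}\le\frac{64N}{\|p\|^2}.$$

*Proof.* For $(a,b)\in E_p$, define

$$Z_{a,b}=\{(a+x,\ b+y):\ x\in\operatorname{conv}A_v(b),\ y\in\operatorname{conv}B_u(a)\}.$$

We show that the union of these sets is monotone, bound their overlap, and then compare areas.

**Phase 1: monotonicity.** Take $(a+x,b+y)\in Z_{a,b}$ and $(a'+x',b'+y')\in Z_{a',b'}$. Put $\gamma=a-a'$ and $\delta=b-b'$. By flatness, $x-x'=\gamma+\xi$ and $y-y'=\delta+\eta$ for some $\xi\in\mathbb{R}p$ and $\eta\in\mathbb{R}p^\perp$. Since $\langle\xi,\eta\rangle=0$,

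$$\langle2\gamma+\xi,\ 2\delta+\eta\rangle=2\langle x-x',b-b'\rangle+2\langle a-a',y-y'\rangle.$$

The first term on the right is nonnegative by [P1] at $v$, and the second by [P1] at $u$. Both inequalities pass to convex hulls by linearity. So the union is monotone.

**Phase 2: overlap.** The sum map sends $Z_{a,b}$ to a rectangle $D_{a,b}\subseteq[0,4L]^2$. Suppose that $D_{a,b}$ and $D_{a',b'}$ share a point. Its two preimages coincide by Phase 1, so $2\gamma+\xi=2\delta+\eta=0$. Hence $\langle\gamma,\delta\rangle=0$, and [P2] at $u$ and at $v$ gives $a'\in A_u(b)$ and $b'\in B_v(a)$.

Thus each point of $D_{a,b}$ lies in at most $|A_u(b)|\,|B_v(a)|$ of the rectangles. It follows that for every $z\in\mathbb{R}^2$,

$$\sum_{(a,b)\in E_p}\frac{\mathbb{I}(z\in D_{a,b})}{|A_u|\,|B_v|}\le1.\tag{2}$$

**Phase 3: area.** Lattice points on a line parallel to $p$ or $p^\perp$ are at least $\|p\|$ apart, and flatness gives $|A_v|,|B_u|\ge3$. So $D_{a,b}$ has area at least

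$$\|p\|^2(|A_v|-1)(|B_u|-1)\ge\tfrac14\|p\|^2|A_v|\,|B_u|.$$

Integrating (2) over $[0,4L]^2$, which has area $16N$, proves the lemma. ∎

Summing Lemma 4.2 over all directions would lose a factor $\log L$. We avoid this loss by showing that a path pays extra to become flat in a direction with large $\|p\|$.

**Lemma 4.3.** *Fix a node $v$. Let $Y$ be the set of sinks $b$ for which some pair $(a,b)$ is flat at $v$, and let $p_b$ be the direction of the line containing $A_v(b)$. Then*

$$\sum_{b\in Y}\|p_b\|^2\,|A_v(b)|\le8N.$$

*Proof.* For each $b\in Y$, choose a flat pair $(a,b)$. Applying [P2] to $(x,b)$ and $(a,y)$ gives $A_v(b)\times B_v(a)\subseteq T_v$. The expression $\langle x-x',y-y'\rangle$ is affine in each of its four arguments. So the union over $b\in Y$ of the sets $\operatorname{conv}A_v(b)\times\operatorname{conv}B_v(a)$ is monotone.

Let $I_b$ be the segment $\operatorname{conv}A_v(b)$ without its endpoints. Since $B_v(a)$ has points on both sides of $b$, this monotone union contains each set

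$$U_b=I_b\times\{b+\theta p_b^\perp:\ |\theta|<1/2\}.$$

We claim that these sets are disjoint. If $(x,y)\in U_b\cap U_{b'}$, then for small $\theta>0$ the union contains $(x\pm\theta p_b,y)$ and $(x,y\pm\theta p_{b'}^\perp)$. Monotonicity forces $\langle p_b,p_{b'}^\perp\rangle=0$, so the two directions agree. Then the integer vector $b-b'$ equals $\theta'p_b^\perp$ with $|\theta'|<1$. As $p_b^\perp$ is primitive, $b=b'$.

The sum map therefore sends the sets $U_b$ to disjoint rectangles in $[0,2L]^2$. Each has area at least $\|p_b\|^2(|A_v(b)|-1)\ge\frac12\|p_b\|^2|A_v(b)|$. ∎

We can now prove the main lower bound.

**Theorem 4.4.** *For every fixed $k\ge1$, we have $\mathsf S_2(L,k)=\Omega\big(N^{1+2/(k+2)}\big)$.*

*Proof.* We define four more charges, choose a path on which all charges are small, and multiply the resulting inequalities.

**Phase 1: the charges.** For $e=(u,v)$, with $p$ the direction of the pair where it is flat, set

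$$\begin{aligned}
\chi_4&=\mathbb{I}(a\text{ sharp at }u)\,|A_v|,\\
\chi_5&=\mathbb{I}(b\text{ sharp at }v)\,|B_u|,\\
\chi_6&=\mathbb{I}(a\text{ sharp at }u,\text{ pair flat at }v)\,\|p\|^2|A_v|,\\
\chi_7&=\mathbb{I}(\text{pair flat at }u\text{ and }v)\,\|p\|^{-2/k}\,\chi_1\chi_2 .
\end{aligned}$$

By Lemma 4.1, each sink occurs in at most four pairs with $\chi_4>0$. So $\chi_4$ sums to at most $4|T_v|$ and has budget $16$. By symmetry, so does $\chi_5$. The same count and Lemma 4.3 give $\chi_6$ budget $32$. By Lemma 4.2, $\chi_7$ has the finite budget $64\sum_{p\in\mathbb{Z}^2\setminus\{0\}}\|p\|^{-2-2/k}$.

**Phase 2: the path.** By Lemma 3.2, some pair $(a,b)$ has a shortest path $v_0,\dots,v_k$ on which every value of $\chi_1,\dots,\chi_7$ is at most $R$, where $1\le R=O(m/N)$.

The source $a$ is sharp at $v_0$, and the sink $b$ is sharp at $v_k$. Let $i\le k-1$ be the largest index at which $a$ is sharp. Let $j>i$ be the smallest index at which $b$ is sharp. By Lemma 4.1, the pair is flat at $v_t$ for all $i<t<j$, with one common direction $p$. The charges $\chi_2$ and $\chi_1$ give

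$$N\le R^{i+1}|B_{i+1}|,\qquad N\le R^{k-j+1}|A_{j-1}|.\tag{3}$$

**Phase 3: the product.** Suppose first that $j=i+1$. Then $\chi_4$ and $\chi_5$ give $|A_{i+1}|\le R$ and $|B_i|\le R$. Using $\chi_1$ on the later arcs and $\chi_2$ on the earlier ones, we get $N\le R^{k-i}$ and $N\le R^{i+1}$. So $N^2\le R^{k+1}$.

Now suppose that $j\ge i+2$. Then $\chi_6$ gives $|A_{i+1}|\le R/\|p\|^2$, and $\chi_5$ gives $|B_{j-1}|\le R$. Applying $\chi_7$ to the $j-i-2$ arcs from $v_{i+1}$ to $v_{j-1}$ yields

$$|A_{j-1}|\,|B_{i+1}|\le\big(R\|p\|^{2/k}\big)^{j-i-2}\,|A_{i+1}|\,|B_{j-1}|\le R^{j-i}.$$

Together with (3), this gives $N^2\le R^{(i+1)+(k-j+1)+(j-i)}=R^{k+2}$.

In both cases $R\ge N^{2/(k+2)}$, and so $m=\Omega(N^{1+2/(k+2)})$. ∎

## 5 The Tradeoff and Its Effect on Estimation

We now assemble the bounds.

**Theorem 5.1.** *Fix the dimension $d$.*

1. *For $k\in\{d,d+1\}$, we have $\mathsf S_d(L,k)=\Theta(N^{1+1/d})$.*
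2. *We have $\mathsf S_d(L,d+2)=\Theta(N^{1+1/(d+1)})$.*
3. *On the line, $\mathsf S_1(L,k)=\Theta(N^{1+1/\lceil k/2\rceil})$ for every fixed $k\ge1$.*
4. *In the plane, $\mathsf S_2(L,k)=\Theta(N^{1+2/(k+2)})$ for every fixed $k\ge4$.*
5. *The minimum of $\mathsf S_d(L,k)$ over all $k$ is $\Omega(N\log N)$ and $O(N\log^{3.59}N)$.*

*Proof.* The upper bounds come from Theorems 2.2 and 2.3. We use (1) for $k=d+1$, and for even $k$ on the line.

For the first three lower bounds, evaluate $\rho$ in Theorem 3.4(b). The term $t=1$ is at least $1$, and every other term is at least $d/(k-1)$. So $\rho\ge1$ for $k\le d+1$, and $\rho\ge d/(d+1)$ for $k=d+2$. When $d=1$, we have $\min(t,k+1-t)\le\lceil k/2\rceil$, so $\rho\ge1/\lceil k/2\rceil$.

The last two lower bounds are Theorem 4.4 and Theorem 3.4(a). ∎

Jacobs and Phillips measure an estimator by its *computational-statistical runtime* (CSR). This is the time needed to reach expected absolute error $\varepsilon$ when each sample costs $O(1)$. We use two existing results.

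**Existing Result 5.2** ([9], proof of Theorem 4.1). *Let $P,Q$ have $\alpha$-Hölder densities on $(0,1)^2$, with $0<\alpha<1$, that are bounded above and away from zero. With suitable constants, bin $O(\varepsilon^{-2})$ samples from each to the cell centers of a grid with $L=\Theta(\varepsilon^{-1/(1+\alpha)})$ cells per axis. Then $W_2^2$ between the two histograms estimates $W_2^2(P,Q)$ with expected absolute error at most $\varepsilon$.*

**Existing Result 5.3** ([5], Theorem 1.1). *A minimum-cost flow on $m$ arcs, with integer demands and capacities bounded by $U$ and integer costs bounded by $C$ in absolute value, can be computed exactly in deterministic time $m^{1+o(1)}\log U\log C$.*

**Corollary 5.4.** *In the setting of Existing Result 5.2, fix $k=2$ or $k\ge4$. If $\alpha>2/(k+2)$, one flow computation on a network of depth $k$ attains CSR $O(\varepsilon^{-2})$. If $\alpha<2/(k+2)$, every network of depth $k$ for that grid has $\omega(\varepsilon^{-2})$ arcs.*

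*Proof.* By Theorem 5.1, the optimal number of arcs is $\Theta(\varepsilon^{-\kappa})$, where

$$\kappa=\frac{2}{1+\alpha}\Big(1+\frac2{k+2}\Big).$$

We have $\kappa<2$ in the first case and $\kappa>2$ in the second.

In the first case, build the network of Theorem 2.2. Use the bin counts as supplies and demands, and the sample size as the capacity of every arc. All data are integers of magnitude polynomial in $1/\varepsilon$, so Existing Result 5.3 takes time $\varepsilon^{-\kappa-o(1)}$. Divide the optimum by $L^2$ and by the sample size. Sampling dominates the total time. ∎

The threshold $\alpha>1/2$ of [9] is the case $k=2$. A third layer leaves it unchanged, a fourth lowers it to $1/3$, and it tends to $0$ as layers are added.

## 6 Limitations

The fixed-depth tradeoff is complete only for $d\le2$. For $d\ge3$ and $k\ge d+3$, the exponents in Theorems 2.2 and 3.4 do not match. The planar proof relies on the classification of cones in Lemma 4.1 and on the sum over directions in $\chi_7$, and we have not extended either step. We also leave open the exact exponent for general $k<d$, and the power of the logarithm at unrestricted depth.

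The lower bounds concern exact networks that are fixed before the histograms are seen. They do not restrict adaptive algorithms or general linear programs.

The constants in Theorem 2.2 grow exponentially with $k$. A single fold already saves arcs at moderate sizes: for $L=512$ and $n=s=16$, it uses $192L$ arcs per grid line instead of $512L$. We have not tested whether this speeds up practical flow solvers.
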